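# Profiled stable covariance and feature screening under independent heavy-tailed shocks

Claude

*Autonomous unpublished manuscript*

**Abstract** Marginal screening is usually justified by assuming that the active predictors depend marginally on the response, and more strongly than the inactive ones. In this paper, we show that heavy tails can take the place of these assumptions. Suppose that each predictor is a subexponential variable, with a known bound on its scale, plus its own independent shock. The subexponential parts may be arbitrarily dependent. We construct a marginal utility, the profiled stable covariance, that is zero for every inactive predictor in every regression model. It is positive when a tail of the shock has no exponential moment and the effect on the response persists along that tail. If the shocks have a common law with a regularly varying tail and a finite moment of some positive order, then $\tau^{-2-o(1)}\ln p$ observations suffice to discard all inactive predictors among $p$ and to retain every predictor with a monotone effect of size at least $\tau$. No sparsity, smoothness or knowledge of the correlations is required. The exponent 2 is optimal, and with Gaussian shocks every procedure needs at least of order $\sqrt p$ observations.

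**Keywords** conditional independence, feature screening, heavy tails, selection consistency, stable correlation

**MSC(2020)** 62H20, 62G32

## 1 Introduction

A basic task in ultrahigh dimensional regression is to decide which predictors affect the response. Following Fan and Lv [8], this is commonly attempted by ranking the predictors by their marginal dependence on it. Distance correlation screening [15] freed the ranking from a regression model. Projection correlation screening [16] and the stable correlation of Guo et al. [11] freed it from subexponential tail conditions. The theory still rests on two assumptions. Sure screening requires each active predictor to have a large marginal utility, and rank consistency requires the inactive ones to have smaller utilities. Either can fail when the predictors are correlated [9].

The known remedies need further structure. Projection methods [22] use a linear model, and factor adjustment [7, 23] uses a few factors that can be estimated. Model-X knockoffs [6] need the joint law of the predictors, or a good estimate of it. Stepwise conditional dependence [1] is subject to the curse of dimensionality in the number of selected variables. Nonparametric selection results for marginal methods typically assume independence between the active and inactive predictors [13]. Some structure is indispensable, because conditional independence cannot be tested in general [19].

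In this paper, we show that heavy tails can supply this structure. We consider predictors that are sums of an arbitrarily dependent light-tailed vector and independent shocks, a class suggested by the simulation design of [11]. A heavy-tailed shock makes the characteristic function of a predictor singular at the origin. If the predictor is inactive, the singularity cancels when its joint characteristic function with the response is divided by its marginal one. We modify the stable covariance so that it measures the failure of this cancellation.

The resulting utility involves only one predictor and the response, yet it vanishes whenever the two are independent given all the other predictors. For regularly varying shocks and monotone effects, we bound it below by almost the first power of a conditional dependence measure. Arbitrary correlation among the light-tailed parts therefore costs only a factor $\tau^{-o(1)}$ in sample size, relative to the minimax requirement for independent predictors.

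Related ideas occur in causal inference. Non-Gaussian noise identifies linear causal models [20], and extreme observations reveal linear causal effects under heavy tails [10, 21]. Li [14] used independent stable designs for marginal decoding of sign measurements. Our use of functions whose derivatives have mean zero is in the spirit of the higher-order orthogonality of [12, 17], where the model is partially linear and the nuisance regressions are estimated. Compared with these works, we estimate no nuisance regression and leave the dependence of the response on the other predictors unrestricted.

Section 2 introduces the new covariance, and Section 3 gives the screening results. Section 4 contains lower bounds and examples, and Section 5 concludes. The proofs are collected in Appendix A.

## 2 A new covariance

Let $V$ be a random variable and $W$ a random vector in $\mathbb R^q$. Write $\phi_V$, $\phi_W$ and $\phi_{V,W}$ for their characteristic functions. Fix $a\in(0,2)$, and let $f_a$ be the spherical stable density with characteristic function $\mathrm e^{-\|w\|^a}$. Put
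$$\mathcal H=L^2(f_a(s)ds),\qquad \Phi(w)=(s\mapsto \mathrm e^{\mathrm is^{\mathrm T}w})\in\mathcal H .$$
Then $\langle\Phi(w),\Phi(w')\rangle=\mathrm e^{-\|w-w'\|^a}$ and $\phi_{V,W}(t,\cdot)=\mathrm E\{\mathrm e^{\mathrm itV}\Phi(W)\}$.

The stable covariance of [11] is a weighted $L_2$ distance from $\phi_{V,W}(t,s)$ to $\phi_V(t)\phi_W(s)$. We replace $\phi_W$ by the best fitting member of
$$\mathcal C=\Big\{A(t)=\sum_{j\ge0}c_jt^j:\ c_j\in\mathcal H,\ \sum_{j\ge0}\|c_j\|^2\le9\Big\}.$$
We also emphasize small $t$ through the probability density
$$g(t)=\frac{\ln2}{2|t|\ln^2|t|},\qquad 0<|t|\le\frac12 .$$
The **profiled stable covariance** is the nonnegative square root of
$$PScov^2(V,W)=\min_{A\in\mathcal C}\int_{-1/2}^{1/2}\|\phi_{V,W}(t,\cdot)-\phi_V(t)A(t)\|^2g(t)dt. \tag{2.1}$$

**Proposition 2.1.** *The following statements hold.*

(A) *The minimum in* (2.1) *is attained for all $V$ and $W$, and $0\le PScov(V,W)\le1$.*

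(B) *If $V=U+Z$, where $Z$ is independent of $(U,W)$ and $\mathrm E\mathrm e^{|U|}\le3/2$, then $PScov(V,W)=0$.*

(C) *$PScov(V,W)$ is unchanged by translations and orthogonal transformations of $V$ or $W$.*

Property (B) allows any dependence between $U$ and $W$. The new covariance thus ignores all dependence that passes through a light-tailed component of $V$.

Given a random sample $\{(v_i,w_i),i=1,\dots,n\}$, define $\widehat{PScov}(V,W)$ by using empirical characteristic functions in (2.1) and restricting $A$ to degree at most $J=\lceil\log_2(10\sqrt n)\rceil$. To compute it, let $K_j(x)=\int t^j\mathrm e^{\mathrm itx}g(t)dt$. For $0\le j,l\le J$, put
$$L_{ii'}=\mathrm e^{-\|w_i-w_{i'}\|^a},\quad N_{ij}=\frac1n\sum_{i'}K_j(v_i-v_{i'}),\quad \Gamma_{jl}=\frac1{n^2}\sum_{i,i'}K_{j+l}(v_i-v_{i'}).$$
Lagrange duality for this constrained least squares problem gives
$$\widehat{PScov}^2(V,W)=\frac1{n^2}\sum_{i,i'}K_0(v_i-v_{i'})L_{ii'}-\inf_{\lambda>0}\Big[\frac{\mathrm{tr}\{(\Gamma+\lambda I)^{-1}N^*LN\}}{n^2}+9\lambda\Big].$$
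This takes $O(n^2\ln n)$ arithmetic operations and kernel evaluations, followed by a one-dimensional convex minimization. The estimator satisfies an exponential inequality with absolute constants.

**Theorem 2.2.** *Let $(V,W)$ have any distribution, and suppose that at most $\epsilon n$ of the sampled pairs are replaced by arbitrary values. For every $x\ge\ln2$,*
$$\Pr\big(|\widehat{PScov}(V,W)-PScov(V,W)|>12\sqrt{x/n}+9\epsilon\big)\le\mathrm e^{-x}.$$

## 3 Robust feature screening procedure

Let $Y\in\mathbb R^q$ be the response and $X=(X_1,\dots,X_p)^{\mathrm T}$ the predictors, and let $X_{-k}$ denote $X$ without $X_k$. Fix a version $F(y\mid x)$ of the conditional distribution function. The inactive and active sets are
$$\mathcal I=\{k:Y\text{ and }X_k\text{ are independent given }X_{-k}\},\qquad\mathcal A=\{1,\dots,p\}\setminus\mathcal I .$$
We impose the following condition.

(C1) For each $k$, $X_k=U_k+Z_k$, where $Z_k$ is independent of $(U_k,X_{-k})$ and $\mathrm E\exp(|U_k|/\sigma)\le3/2$. The constant $\sigma\ge1$ is known.

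We call $Z_k$ the shock. Neither $U_k$ nor $Z_k$ is observed, and the dependence among $U_1,\dots,U_p$ is unrestricted. Since (C1) concerns only the law of $X$, we may take $(U_k,Z_k)$ to be independent of $Y$ given $X$. Our marginal utilities are
$$\omega_k=PScov(X_k/\sigma,Y)\quad\text{and}\quad\hat\omega_k=\widehat{PScov}(X_k/\sigma,Y).$$

**Theorem 3.1.** *Under* (C1), *$\omega_k=0$ for every $k\in\mathcal I$.*

Heavy tails are needed to make the active predictors visible. For rates, we use the following condition.

(C2) The $Z_k$ have a common law with $\mathrm E|Z_k|^\gamma<\infty$ for some $\gamma>0$. Its tail $T(x)=\Pr(Z_k>x)$ is regularly varying: for some $\nu>0$ and all $u>0$, $T(ux)/T(x)\to u^{-\nu}$ as $x\to\infty$.

This covers the Pareto laws, the symmetric non-Gaussian stable laws and every Student law. It also covers their mixtures with a point mass at zero, so shocks may be rare. The procedure uses no knowledge of this law. By Proposition 2.1(C), the left tail may replace the right tail throughout.

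The conditional law of $Y$ given $Z_k=z$ is
$$Q_{k,z}=\mathrm E\,F(\cdot\mid U_k+z,X_{-k}),$$
where the first conditioning argument is the $k$th coordinate. Call a real function $h$ *admissible* if $h(y)=\langle\Phi(y),e\rangle$ for some $e\in\mathcal H$ with $\|e\|\le1$. In particular, $|h|\le1$. The density $f_a$ is positive, continuous and of exact order $\|s\|^{-q-a}$ at infinity [3]. Hence every real smooth function with compact support is a multiple of an admissible one. We measure the effect of a large shock by the inequality
$$\int h\,dQ_{k,z}-\mathrm Eh(Y)\ge\eta,\qquad 0<\eta\le1. \tag{3.1}$$

**Theorem 3.2.** *Assume* (C1). *There is an absolute constant $C_0$ such that the following statements hold.*

(i) *Suppose that an admissible $h$ satisfies* (3.1) *for all $z\in[r,5r]$. Put $P_r=\Pr(2r\le Z_k\le4r)$ and $\Lambda=\ln\{C_0/(\eta P_r)\}$. Let $b\ge r$ satisfy $\Pr(|X_k|>b)\le\eta/40$. If $P_r>0$ and $r\ge C_0\sigma\Lambda/\eta$, then*
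$$\omega_k\ge\frac{\eta P_r}{C_0\sqrt\Lambda\,\ln(b/\sigma)} .$$

(ii) *Suppose that $\mathrm E\mathrm e^{\lambda Z_k}=\infty$ for all $\lambda>0$. If $Q_{k,z}$ converges vaguely, as $z\to\infty$, to a measure other than the law of $Y$, then $\omega_k>0$.*

(iii) *Assume also* (C2), *and let an admissible $h$ satisfy* (3.1) *for all $z\ge z_0$. For every $\delta>0$, $\omega_k\ge c\eta^{1+\nu+\delta}$, where $c>0$ depends only on $\delta,\sigma,z_0$ and the law of $Z_k$.*

This theorem assumes no regression model. The limit in (ii) may be the zero measure, as happens when a large shock makes $\|Y\|$ large.

For monotone effects, a much stronger bound holds, and the signal can be measured without reference to extreme values. Let $Y\in[0,1]$. Any real response can be brought to this range by a strictly increasing transformation, which does not change $\mathcal A$. We call $X_k$ *monotone* if $F(y\mid x)$ is monotone in $x_k$, in the same direction for all $y$ and $x_{-k}$. The direction is unknown, and nothing is assumed about the other coordinates. Define
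$$\tau_k=\mathrm E\int_0^1|F(y\mid X)-F(y\mid X_{-k})|dy .$$
This is a measure of conditional dependence: $\tau_k>0$ if and only if $k\in\mathcal A$. For a binary response it is, up to scaling, the mean absolute conditional mean gap of [24]. The next theorem is our main inequality.

**Theorem 3.3.** *Assume* (C1) *and* (C2), *and let $Y\in[0,1]$. For every $\delta>0$, there is $c>0$, depending only on $\delta$, $a$ and the law of the shocks, such that every monotone predictor satisfies*
$$\omega_k\ge c\,\sigma^{-\nu-\delta}\tau_k^{1+\delta}.$$

For a level $\alpha\in(0,1/2]$ and a contamination bound $\epsilon\ge0$, we select
$$\hat{\mathcal A}=\{k:\hat\omega_k>\lambda_n\},\qquad\lambda_n=12\sqrt{\ln(p/\alpha)/n}+9\epsilon .$$

**Theorem 3.4.** *Assume* (C1). *For each $k$, let at most $\epsilon n$ of the sampled pairs $(x_{ik},y_i)$ be altered arbitrarily. With probability at least $1-\alpha$,*
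$$\{k:\omega_k>2\lambda_n\}\subseteq\hat{\mathcal A}\subseteq\mathcal A. \tag{3.2}$$
*Assume further* (C2) *and $\epsilon\le\sqrt{\ln(p/\alpha)/n}$, and fix $\delta>0$. On the event* (3.2), *the following statements hold.*

(i) *If $Y\in[0,1]$ and $n\ge C\sigma^{2\nu+\delta}\tau^{-2-\delta}\ln(p/\alpha)$, then $\hat{\mathcal A}$ contains every monotone predictor with $\tau_k\ge\tau$.*

(ii) *If $n\ge C'\eta^{-2-2\nu-\delta}\ln(p/\alpha)$, then $\hat{\mathcal A}$ contains every predictor for which some admissible $h$ satisfies* (3.1) *for all $z\ge z_0$.*

*Here $C$ depends only on $\delta$, $a$ and the law of the shocks, while $C'$ depends only on $\delta$, $\sigma$, $z_0$ and that law.*

If every active predictor is covered by (i) or (ii), then $\hat{\mathcal A}=\mathcal A$ with probability at least $1-\alpha$. This implies both sure screening and rank consistency. The constants involve neither the correlations nor the number of active predictors. For $\tau=n^{-\kappa}$ with $0\le\kappa<1/2$, part (i) allows $\ln p=n^\xi$ for every $\xi<1-2\kappa$.

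If the $U_k$ are uniformly subexponential with an unknown scale, we may take $\sigma=\ln n$. Condition (C1) then holds for large $n$, and part (i) loses only a power of $\ln n$.

## 4 Optimality and examples

### 4.1 Lower bounds

Consider any selection procedure based on the full uncontaminated sample, marginal or not. Call it *$\tau$-correct* for a law of $(X,Y)$ if, with probability at least $2/3$, it selects no inactive predictor and selects every monotone predictor with $\tau_k\ge\tau$.

**Theorem 4.1.** *Let $U_k=0$, and let the shocks be independent and satisfy* (C2). *There is $c>0$, depending only on their law, with the following property. If $p\ge4$ and $0<\tau\le c$, a procedure that is $\tau$-correct for all binary response models needs $n\ge c\tau^{-2}\ln p$.*

For fixed $\sigma$ and a fixed shock law, the minimax sample size under (C1) and (C2) is therefore $\tau^{-2-o(1)}\ln p$ as $\tau\to0$. The next result shows that (C2) cannot be omitted. Its proof adapts the Gaussian mixture argument used for linear models in [4, 5].

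**Theorem 4.2.** *Let the shocks be independent standard normal variables, independent of a Gaussian vector $(U_1,\dots,U_p)$. There is an absolute constant $\tau_0>0$ such that a procedure that is $\tau_0$-correct for all such designs satisfying* (C1) *with $\sigma=3$ needs $n>\sqrt{p-1}/10$. This remains true if all predictors are monotone.*

Thus replacing Gaussian shocks by Student shocks, with any fixed number of degrees of freedom, reduces the required sample size from at least order $\sqrt p$ to order $\ln p$.

### 4.2 Examples

The simulation design of [11] is written as $(1-\alpha)X_n+\alpha X_t$, where $X_n$ is Gaussian and $X_t$ has independent Cauchy coordinates. Read as a sum of independent vectors with $\alpha>0$, it satisfies (C1) and (C2) for every correlation matrix of $X_n$. In Models 1.a, 1.b and 2.b of that paper, all active predictors are monotone. Theorem 3.4(i), applied to a bounded increasing transform of $Y$, gives exact recovery from $O(\ln p)$ observations when the active $\tau_k$ are bounded away from zero. In Model 2.a,
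$$Y=5X_1X_2+5X_3I(X_3>0)+5\sin(2\pi X_4)+\varepsilon ,$$
Theorem 3.2 covers $X_1$, $X_2$ and $X_3$. It gives no guarantee for the periodic effect of $X_4$.

The profiling is essential. Let $X_1=Z_1$ and $X_k=f+Z_k$ for $k\ge2$, with $f$ normal and the shocks Cauchy, and let $Y=\theta X_1+X_2+\varepsilon$. As $\theta\to0$, the stable correlation of the active predictor $X_1$ with $Y$ tends to zero. It therefore falls below that of all $p-2$ inactive predictors. In contrast, $\omega_1>0=\omega_3=\dots=\omega_p$ for every $\theta\ne0$.

Some restriction on the effects is unavoidable. If $p=1$ and $Y=U_1$ is nondegenerate, then $X_1$ is active. Adding the predictor $X_2=U_1$ preserves (C1) and makes $X_1$ inactive, without changing the law of $(X_1,Y)$. Hence no marginal utility can satisfy Theorem 3.1 and detect every active predictor.

## 5 Conclusion

We have shown that independent heavy-tailed shocks allow conditional dependence to be detected from a bivariate margin. Under (C1) and (C2), the profiled stable covariance selects monotone effects at nearly the minimax rate, whatever the correlations and the rest of the model. The result requires shocks that are specific to each predictor and that act on the response. It does not cover common heavy-tailed factors, and pure recording errors cannot serve as the shocks. The constants have not been optimized, the rate in Theorem 3.4(ii) is not claimed to be optimal, and numerical performance remains to be studied.

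## Appendix A

By the Cauchy–Schwarz inequality, every $A\in\mathcal C$ satisfies $\|A(t)\|\le3(1-|t|^2)^{-1/2}$ for complex $|t|<1$. This is at most $2\sqrt3$ when $|t|\le1/2$. The letters $C$, $C'$ and $c$ denote positive constants that may change from line to line.

**Lemma A.1.** *Let $\omega=PScov(V,W)$, and let $h$ be admissible. There is $\beta(t)=\sum_j\beta_jt^j$ with $\sum_j|\beta_j|^2\le9$ such that the following statements hold, where*
$$D(t)=\mathrm E\{\mathrm e^{\mathrm itV}h(W)\}-\phi_V(t)\beta(t).$$

(a) *If $\rho\ge2$ and $|\lambda(t)|\le\rho(1+\rho|t|)^{-2}$, then $|\int_{-1/2}^{1/2}\lambda D\,dt|\le C\omega\ln\rho$, with $C$ absolute.*

(b) *For $b\ge2$, $|\beta_0-\mathrm Eh(W)|\le2\omega\sqrt{\ln b}+9\Pr(|V|>b)+7/b$.*

(c) *For $\psi\in C_c^\infty(\mathbb R)$, an integer $m\ge0$ and $\rho\ge2$,*
$$\Big|\mathrm E\{\psi(V/\rho)h(W)\}-\sum_{j=0}^m\beta_j(\mathrm i\rho)^{-j}\mathrm E\psi^{(j)}(V/\rho)\Big|\le C'(\omega\ln\rho+\rho^{-m-1}).$$
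*Here $C'$ depends only on $m$ and on bounds for the support of $\psi$ and for its derivatives of orders $0,\dots,m+3$.*

*Proof.* Let $A$ attain (2.1), and write $h=\langle\Phi,e\rangle$. Put $\beta(t)=\langle A(t),e\rangle$. Then $\int|D|^2g\le\omega^2$. Part (a) follows from the Cauchy–Schwarz inequality and
$$\int_{-1/2}^{1/2}\frac{|\lambda|^2}{g}dt\le C\int_{\mathbb R}\frac{|u|\ln^2(|u|/\rho)}{(1+|u|)^4}du\le C\ln^2\rho .$$

For $|t|\le b^{-2}$,
$$|D(t)-D(0)|\le(1+2\sqrt3)\mathrm E|\mathrm e^{\mathrm itV}-1|+2\sqrt3|t|\le9\Pr(|V|>b)+7/b .$$
This interval has $g$-mass $\ln2/(2\ln b)$, and $D(0)=\mathrm Eh(W)-\beta_0$. Part (b) follows.

For (c), write $\psi(x/\rho)=\int\lambda(t)\mathrm e^{\mathrm itx}dt$, where $|\lambda(t)|\le C'\rho(1+\rho|t|)^{-m-3}$. The difference to be bounded equals
$$\int_{\mathbb R}\lambda(t)\Big[\mathrm E\{\mathrm e^{\mathrm itV}h(W)\}-\phi_V(t)\sum_{j\le m}\beta_jt^j\Big]dt .$$
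On the whole line, the bracket differs from $D(t)I(|t|\le1/2)$ by at most $C'|t|^{m+1}$. Now apply (a) and $\int|\lambda(t)||t|^{m+1}dt\le C'\rho^{-m-1}$. □

*Proof of Proposition* 2.1. The objective in (2.1) is convex and continuous on a closed ball of a Hilbert space, so it attains its minimum. Taking $A=0$ completes (A).

For (B), define
$$A(t)=\mathrm E\{\mathrm e^{\mathrm itU}\Phi(W)\}/\phi_U(t).$$
For complex $|t|\le1$, the numerator has norm at most $3/2$, and $|\phi_U(t)-1|\le\mathrm E\mathrm e^{|U|}-1\le1/2$. Thus $A$ is holomorphic and bounded by 3 in the unit disc, and Parseval's identity gives $A\in\mathcal C$. By independence, for real $|t|\le1/2$,
$$\phi_{V,W}(t,\cdot)=\phi_Z(t)\mathrm E\{\mathrm e^{\mathrm itU}\Phi(W)\}=\phi_V(t)A(t).$$

For (C), a translation of $V$ multiplies both characteristic functions by the same factor of modulus one, and a reflection replaces $t$ by $-t$. A rigid motion of $W$ acts on $\Phi(W)$ by a unitary operator, which preserves $\mathcal C$. □

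*Proof of Theorem* 2.2. Truncating $A\in\mathcal C$ at degree $J$ changes it by at most $\sqrt3\,2^{-J}$ on $[-1/2,1/2]$. Hence the estimation error is at most $S+\sqrt3/(10\sqrt n)$, where
$$S=\|\hat\phi_{V,W}-\phi_{V,W}\|_{L^2(g\otimes f_a)}+2\sqrt3\,\|\hat\phi_V-\phi_V\|_{L^2(g)} .$$
Put $c_1=1+2\sqrt3$. For uncontaminated data, each empirical characteristic function is a mean of independent unit vectors, so $\mathrm ES\le c_1/\sqrt n$. Changing one pair changes $S$ by at most $2c_1/n$. The bounded differences inequality [18] gives
$$\Pr\{S>c_1(1+\sqrt{2x})/\sqrt n\}\le\mathrm e^{-x}.$$
Contamination adds at most $2c_1\epsilon\le9\epsilon$. Finally, $c_1(1+\sqrt{2x})+\sqrt3/10\le12\sqrt x$ for $x\ge\ln2$. □

*Proof of Theorem* 3.1. If $k\in\mathcal I$, the conditional law of $Y$ given $(X,U_k,Z_k)$ depends only on $X_{-k}$. Hence $Z_k$ is independent of $(U_k,Y)$, and Proposition 2.1(B) applies. □

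*Proof of Theorem* 3.2. For (i), rescale so that $\sigma=1$, and drop the subscript from $U_k$, $Z_k$ and $\omega_k$. Apply Lemma A.1 to $(X_k,Y)$. For $C_0$ large we have $\Lambda\ge1$ and $b\ge280/\eta$, so part (b) gives
$$|\beta_0-\mathrm Eh(Y)|\le\eta/4+2\omega\sqrt{\ln b}.$$
If the last term exceeds $\eta/4$, the claim follows. We may therefore assume $|\beta_0-\mathrm Eh(Y)|\le\eta/2$.

Define
$$\Theta(t,z)=\mathrm E\Big\{\mathrm e^{\mathrm itU}\int h(y)F(dy\mid U+z,X_{-k})\Big\}-\phi_U(t)\beta(t).$$
Then $D(t)=\mathrm E\{\mathrm e^{\mathrm itZ}\Theta(t,Z)\}$, and by (3.1),
$$\mathrm{Re}\,\Theta(0,z)\ge\eta/2\quad\text{for }z\in[r,5r]. \tag{A.1}$$
For every $z$, the function $\Theta(\cdot,z)$ is holomorphic and bounded by 9 on $|t|\le3/4$. The Schwarz lemma gives $|\Theta(t,z)-\Theta(0,z)|\le24|t|$ there.

Let $L=\sqrt{8\Lambda}$ and $\ell=r/L$, so that $L/\ell\le8\eta/C_0\le1/2$. Divide $[2r,4r]$ into $\lceil L\rceil$ equal intervals, and let $R$ be the midpoint of one with the largest probability under the law of $Z$. Put
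$$G(z)=\mathrm e^{-(z-R)^2/(2\ell^2)},\qquad\lambda(t)=\frac{\ell}{\sqrt{2\pi}}\mathrm e^{-\ell^2t^2/2-\mathrm itR}.$$
The intervals have length at most $2\ell$. Hence
$$\mathrm EG(Z)\ge P_r/(4L),\qquad G(z)\le\mathrm e^{-L^2/2}\ \text{ for }z\notin[r,5r]. \tag{A.2}$$

We next estimate
$$H(z)=\int_{-1/2}^{1/2}\lambda(t)\mathrm e^{\mathrm itz}\Theta(t,z)dt .$$
Let $x=(z-R)/\ell$, and let $\bar x$ be the point of $[-L,L]$ nearest to $x$. Move the segment of integration to height $\bar x/\ell$. The resulting rectangle lies in $|t|\le3/4$. For $t=u+\mathrm iv/\ell$,
$$|\lambda(t)\mathrm e^{\mathrm itz}|=\frac{\ell}{\sqrt{2\pi}}\exp(-\ell^2u^2/2+v^2/2-vx).$$
On the vertical sides, $v^2/2-vx\le0$, so they contribute at most $CL\mathrm e^{-\ell^2/8}\le CL\mathrm e^{-L^2/2}$. If $|x|>L$, the shifted segment contributes at most $9\mathrm e^{-L^2/2}$, and also $G(z)\le\mathrm e^{-L^2/2}$. If $|x|\le L$, it contributes exactly
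$$G(z)\int_{-1/2}^{1/2}\frac{\ell}{\sqrt{2\pi}}\mathrm e^{-\ell^2u^2/2}\,\Theta(u+\mathrm ix/\ell,z)du .$$
Since $L\mathrm e^{-L^2/2}\le\mathrm e^{-2\Lambda}$, in both cases
$$|H(z)-G(z)\Theta(0,z)|\le C(L/\ell)G(z)+C\mathrm e^{-2\Lambda}. \tag{A.3}$$

By Lemma A.1(a), $|\mathrm EH(Z)|=|\int_{-1/2}^{1/2}\lambda D\,dt|\le C\omega\ln b$. Combining this with (A.1)–(A.3) gives, for an absolute constant $C_1$,
$$\Big(\frac\eta2-\frac{C_1\eta}{C_0}\Big)\mathrm EG(Z)\le C_1\mathrm e^{-2\Lambda}+C_1\omega\ln b .$$
Moreover, $L\mathrm e^{-\Lambda}\le2$, so $\mathrm e^{-2\Lambda}\le2\eta P_r/(C_0L)$. If $C_0\ge64C_1$, (A.2) yields
$$C_1\omega\ln b\ge\eta P_r/(32L).$$
This proves (i) for $C_0$ large enough.

For (ii), a smooth function with compact support separates the vague limit from the law of $Y$. Hence (3.1) holds for some admissible $h$, some $\eta>0$ and all large $z$. If the condition on $r$ in (i) failed for all large $r$, then
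$$P_r<(C_0/\eta)\exp\{-\eta r/(C_0\sigma)\}$$
for all large $r$. Summing over dyadic $r$ would give $\mathrm E\mathrm e^{\lambda Z}<\infty$ for some $\lambda>0$. Thus (i) applies for some $r$.

For (iii), fix $\varepsilon\in(0,1)$. Take $r=B\eta^{-1-\varepsilon}$ and $b=r^\kappa$, where $\kappa=\max(2,2/\gamma)$ and $B$ is a large constant. Regular variation gives $P_r\sim(2^{-\nu}-4^{-\nu})T(r)$ and $T(r)=r^{-\nu+o(1)}$ [2]. Therefore $P_r\ge r^{-\nu-\varepsilon}$ and $\Lambda\le C\ln r$. Also, $\eta r\ge r^{\varepsilon/(1+\varepsilon)}$ and $\Pr(|X_k|>b)\le Cr^{-2}$. The conditions of (i) hold for large $B$, and
$$\omega_k\ge c\eta r^{-\nu-\varepsilon}(\ln r)^{-3/2}.$$
Taking $\varepsilon$ small proves (iii). □

*Proof of Theorem* 3.3. Drop the subscript from $U_k$, $Z_k$, $\omega_k$ and $\tau_k$, and assume $\tau>0$. Define the random function
$$\mu(x)=\int y\,F(dy\mid x,X_{-k})\in[0,1].$$
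Replacing $Y$ by $1-Y$ if necessary, we may assume that $\mu$ is nondecreasing. The pair $(U,\mu)$ is independent of $Z$. Choose an admissible $h$ with $h(y)=c_ay$ on $[0,1]$, where $c_a>0$, and apply Lemma A.1 to $(X_k/\sigma,Y)$. Put
$$\Delta(R)=\mathrm E\mu(R)-\mathrm EY,\qquad d_0=|\beta_0-\mathrm Eh(Y)| .$$
Fix $\varepsilon\in(0,1)$ with $\varepsilon(\nu+3)\le\delta$, and an integer $m$ with
$$\varepsilon(m+1)\ge\nu+\varepsilon(\nu+2)+2. \tag{A.4}$$
All constants below depend only on $\varepsilon$, $m$, $a$ and the law of $Z$.

**Step 1.** We construct a test function whose mean is almost unaffected by $U$. For continuous $f$ with compact support in $(0,\infty)$, regular variation gives
$$[f]_R:=\frac{\mathrm Ef(Z/R)}{T(R)}\longrightarrow[f]:=\int_0^\infty f(x)\nu x^{-1-\nu}dx\quad\text{as }R\to\infty .$$
For smooth $f$, integration by parts shows that $[f^{(j)}]=(\nu+1)\cdots(\nu+j)[x^{-j}f]$. The functions $x^{-j}$ are linearly independent on $(1,2)$. Hence there are $\chi_0,\dots,\chi_m\in C_c^\infty((1,2))$ with
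$$[\chi_l^{(j)}]=I(j=l),\qquad0\le j,l\le m .$$
Take a nonnegative $\chi\in C_c^\infty((1,2))$ with $[\chi]=1$. For $K\ge2$, put $\psi_0(x)=K^\nu\chi(x/K)$, so that $[\psi_0^{(j)}]=K^{-j}[\chi^{(j)}]$.

For large $R$, there is a unique $e_R$ in the span of the $\chi_l$ such that $\psi=\psi_0+e_R$ satisfies
$$[\psi^{(j)}]_R=I(j=0),\qquad0\le j\le m. \tag{A.5}$$
Indeed, the matrix of this linear system tends to the identity. Furthermore,
$$e_R\to-\sum_{l=1}^mK^{-l}[\chi^{(l)}]\chi_l .$$
Fix $K$ so large that this limit has supremum norm less than $2^{-\nu-1}$. There is then $R^*$ such that, for $R\ge R^*$,
$$\|e_R\|_\infty\le1,\qquad\|e_R\|_\infty T(R/2)\le T(R)/2. \tag{A.6}$$
The support of $\psi$ and each of its derivatives are bounded uniformly over $R\ge R^*$. Taylor's formula and (A.5) give, for all real $u$ and $0\le j\le m$,
$$\big|\mathrm E\psi^{(j)}\{(u+Z)/R\}-I(j=0)T(R)\big|\le C|u/R|^{m+1-j}. \tag{A.7}$$

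**Step 2.** Let $R\ge R^*$ and $\rho=R/\sigma\ge2$. We show that
$$\Delta(R)\le Cd_0+\frac{C(\omega\ln\rho+\rho^{-m-1})}{T(R)}. \tag{A.8}$$
By (C1), $\mathrm E|U/R|^j\le(3/2)j!\rho^{-j}$. Thus (A.7) and Lemma A.1(c) imply
$$|c_a\mathrm E\{\psi(X_k/R)Y\}-\beta_0T(R)|\le C(\omega\ln\rho+\rho^{-m-1}). \tag{A.9}$$

The nonnegative function $\psi_0(x/R)$ vanishes for $x\le2R$, and $e_R(x/R)$ vanishes outside $(R,2R)$. Since $\mu$ is nondecreasing, for all $x$,
$$\psi(x/R)\{\mu(x)-\mu(R)\}\ge(\psi-2|e_R|)(x/R)\,\{\mu(2R)-\mu(R)\}. \tag{A.10}$$
By (A.6), considering separately $|u|\le R/2$ and $|u|>R/2$,
$$\mathrm E|e_R\{(u+Z)/R\}|\le T(R)/2+|2u/R|^{m+1}.$$
Put $x=U+Z$ in (A.10) and condition on $(U,\mu)$. By the last inequality and (A.7), the right-hand side has conditional mean at least $-C|U/R|^{m+1}$. Using (A.7) once more,
$$\mathrm E\{\psi(X_k/R)Y\}=\mathrm E\{\psi(X_k/R)\mu(X_k)\}\ge T(R)\mathrm E\mu(R)-C\rho^{-m-1}.$$
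Together with (A.9), this proves (A.8).

**Step 3.** We bound $\tau$ in terms of $\Delta$. Let $M=B\sigma/\tau$, where the large constant $B$ will be chosen last. Put
$$\kappa=\max(2,2/\gamma),\qquad N=\lceil\kappa\log_2M\rceil,\qquad R_j=2^j\sigma M^\varepsilon\quad(0\le j\le N).$$
For large $B$, (A.8) applies to every $R_j$, and $T(R_0/2)\le1/2$. Define
$$S=\mathrm E\{\mu(X_k)-\mu(R_0)\}_+,$$
and note that $-\Delta(R_0)\le S$.

The function $F(y\mid R_0,X_{-k})$ depends only on $X_{-k}$. The triangle inequality, conditional Jensen's inequality and monotonicity therefore give
$$\begin{aligned}\tau&\le2\,\mathrm E\int_0^1|F(y\mid X)-F(y\mid R_0,X_{-k})|dy\\&=2\,\mathrm E|\mu(X_k)-\mu(R_0)|=2\Delta(R_0)+4S .\end{aligned}\tag{A.11}$$

Let $q_j=\Pr(R_{j-1}/2<Z\le R_j/2)$ for $1\le j\le N$. If $|U|\le R_0/2$ and $Z\le R_j/2$, then $X_k\le R_j$. Since $Z$ is independent of $\mu$,
$$S\le\sum_{j=1}^Nq_j\{\Delta(R_j)-\Delta(R_0)\}+\Pr(|U|>R_0/2)+T(R_N/2).$$
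By (C1), (C2) and Markov's inequality, the last two terms are at most $CM^{-2}$. Also, $\sum_jq_j\le1/2$ and $-\Delta(R_0)\le S$. It follows that
$$S\le2\sum_{j=1}^Nq_j\Delta(R_j)+CM^{-2}. \tag{A.12}$$

Regular variation gives $q_j\le T(R_j/4)\le CT(R_j)$. Substituting (A.8) into (A.11) and (A.12), we obtain
$$\tau\le Cd_0+C\{N+1/T(R_0)\}\{\omega\ln M+M^{-\varepsilon(m+1)}\}+CM^{-2}.$$
Lemma A.1(b), with $b=M^\kappa$, gives $d_0\le C\omega\sqrt{\ln M}+CM^{-2}$. Since $\sigma\le M$,
$$N+1/T(R_0)\le N+CR_0^{\nu+\varepsilon}\le C\sigma^\nu M^{\varepsilon(\nu+2)}.$$
By (A.4), we conclude that
$$\tau\le C\sigma^\nu M^{\varepsilon(\nu+3)}\omega+CM^{-2},$$
where $C$ does not depend on $B$. Now $M^{-2}\le\tau/B$. Choosing also $B\ge2C$ gives $\omega\ge c\tau\sigma^{-\nu}(\tau/\sigma)^\delta$. □

*Proof of Theorem* 3.4. Theorem 2.2 with $x=\ln(p/\alpha)$ and a union bound give $\max_k|\hat\omega_k-\omega_k|\le\lambda_n$ with probability at least $1-\alpha$. Together with Theorem 3.1, this proves (3.2). The additional condition on $\epsilon$ gives $\lambda_n\le21\sqrt{\ln(p/\alpha)/n}$. Parts (i) and (ii) then follow from Theorems 3.3 and 3.2(iii), respectively, with $\delta/2$ in place of $\delta$. □

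*Proof of Theorem* 4.1. Choose $z_*$ with $q_0=\Pr(Z_k>z_*)\in(0,1)$, and put $\theta=\tau/\{2q_0(1-q_0)\}$. For small $\tau$, we have $\theta\le1/2$. For each $k$, consider the model
$$\Pr(Y=1\mid X)=1/2+\theta\{I(X_k>z_*)-q_0\}.$$
Here $\mathcal A=\{k\}$, $X_k$ is monotone and $\tau_k=\tau$. A $\tau$-correct procedure identifies $k$ with probability at least $2/3$. The Kullback–Leibler divergence of one observation from the model in which $Y$ is an independent fair coin is at most $4\theta^2q_0(1-q_0)\le\theta^2$. Fano's inequality gives $(2/3)\ln p\le n\theta^2+\ln2$. For $p\ge4$, this implies $n\theta^2\ge(\ln p)/6$. □

*Proof of Theorem* 4.2. Put $d=p-1$ and $\lambda=1/3$. Let $f$ and $\varepsilon$ be independent standard normal variables, independent of the shocks. For $\theta\in\{-d^{-1/2},d^{-1/2}\}^d$, define $P_\theta$ by
$$X_1=f+Z_1,\qquad X_{-1}=\lambda\theta f+Z_{-1},\qquad Y^*=\lambda\theta^{\mathrm T}X_{-1}+\varepsilon .$$
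The covariance matrix of $(X_1,Y^*)$ is
$$\Sigma=\begin{pmatrix}2&\lambda^2\\\lambda^2&1+\lambda^2+\lambda^4\end{pmatrix}\succeq I .$$
Under $P_*$, let $(X_1,Y^*)$ have this same law, independently of $X_{-1}=Z_{-1}$. In all cases, let $Y$ be the standard normal distribution function evaluated at $Y^*$. Condition (C1) holds with $\sigma=3$, and all predictors are monotone. The first predictor is inactive under every $P_\theta$. Under $P_*$, $\tau_1$ is a positive absolute constant, which we take as $\tau_0$.

Standardize $(X_1,Y^*)$ by $\Sigma^{-1/2}$, so that $P_*$ becomes standard normal. Put
$$v=\Sigma^{-1/2}(\lambda,\lambda+\lambda^3)^{\mathrm T},\qquad M=\begin{pmatrix}0&\|v\|\\\|v\|&\lambda^2\end{pmatrix}.$$
Then $\|v\|^2\le1/4$ and $\|M\|<1$. The covariance under $P_\theta$ is $I+H_\theta$, where $H_\theta=B_\theta MB_\theta^{\mathrm T}$ and $B_\theta$ has the orthonormal columns $(v/\|v\|,0)$ and $(0,\theta)$. With $r=\theta^{\mathrm T}\theta'$, we have $B_\theta^{\mathrm T}B_{\theta'}=\mathrm{diag}(1,r)$. Gaussian integration gives
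$$\begin{aligned}\int\frac{dP_\theta\,dP_{\theta'}}{dP_*}&=\det(I-H_\theta H_{\theta'})^{-1/2}\\&=\big[\{1-(\|v\|^2+\lambda^2)r\}\{1-(\|v\|^2-\lambda^2)r\}\big]^{-1/2}\le\mathrm e^{|r|}.\end{aligned}$$

For independent uniform $\theta$ and $\theta'$, $r$ is a mean of $d$ independent random signs. If $n\le\sqrt d/10$, the $\chi^2$ divergence of the uniform mixture of the $P_\theta^{\otimes n}$ from $P_*^{\otimes n}$ is at most
$$\mathrm E\mathrm e^{n|r|}-1\le\mathrm E(n|r|\mathrm e^{n|r|})\le(n^2/d)^{1/2}(2\mathrm e^{2n^2/d})^{1/2}<0.15 .$$
Their total variation distance is therefore less than $0.2$. A $\tau_0$-correct procedure selects $X_1$ with probability at least $2/3$ under $P_*$ and at most $1/3$ under the mixture. This contradiction proves the theorem. □
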